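# Exact Sampling from Logit Equilibria of Zero-Sum Games with Poisson Minibatches

Claude

*Autonomous unpublished manuscript*

## Abstract

The logit equilibrium is the solution of an entropy-regularized zero-sum game, and it is the target of many algorithms for min-max learning. Subsampling the payoffs lets these algorithms run on very large games, but their cost then grows polynomially in the inverse error. We show that this trade-off disappears when the goal is to play the equilibrium rather than to write it down. Building on the Poisson auxiliary variables of Zhang and De Sa, we give a sampler whose output has *exactly* the equilibrium distribution. At inverse temperature $\beta$, it makes $\mathrm{poly}(\beta)$ expected calls to a logit-response oracle, on arbitrary action spaces. On an $n\times n$ matrix it takes expected time $\min\{n\,\mathrm{poly}(\beta),e^{O(\beta)}\}$. A variant with a small failure probability has leading cost $\tilde O(n\beta^2)$, which we prove optimal for repeated sampling. For general-sum games, exact sampling needs $\Omega(n^{4/3})$ queries already at $\beta=2$.

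## 1 Introduction

The logit equilibrium, or quantal response equilibrium [16], is a solution concept in which each player uses a Gibbs distribution whose energy is its expected payoff against the other. In a zero-sum game it is unique, and it approaches a Nash equilibrium as the inverse temperature $\beta$ grows. Computing it is expensive when the game is large, because each energy is an average over all of the opponent's actions.

Existing algorithms handle this cost in two ways. Extragradient methods converge linearly [6], but they read the whole payoff matrix, as do variance-reduced methods [5]. Stochastic methods in the tradition of Grigoriadis and Khachiyan [12] replace each strategy by a finite sample, as do particle methods for continuous games [4, 9, 14]. These methods need not read the whole game, but their guarantees for error $\delta$ require $\mathrm{poly}(1/\delta)$ samples. This leaves a basic question: *can the equilibrium be played to arbitrary accuracy at a cost that stays far below the size of the game?*

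We answer this question affirmatively, with zero error. To our knowledge, no such sampler was known for general $\beta$. Our starting point is Poisson-minibatching, introduced by Zhang and De Sa [18] for graphical models. They attach to a Gibbs distribution a state-dependent Poisson minibatch whose normalizing constant cancels the energy. Given the minibatch, the state depends on only a few factors, and no bias is introduced.

That method assumes that the factors can be sampled. So do Bernoulli races [10] and recent high-accuracy samplers with stochastic queries [7]. In a game, the factors are the opponent's actions, and they must be drawn from the very equilibrium that we are trying to sample. One can recurse, as in perfect samplers for spin systems [1], but the direct recursion dies out only at high temperature. We make it die out at every temperature by cancelling its linear part. This is possible because every subsample of a zero-sum game is again zero-sum, so a certain random matrix inverse is bounded with certainty.

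Our contributions, which Table 1 compares with earlier methods, are the following.

- We give an exact sampler for every bounded zero-sum game. Its expected oracle cost is polynomial in $\beta$ and independent of the action spaces.
- For matrix games, we reduce the term that depends polynomially on $n$ to $\tilde O(n\beta^2)$, paid once for any number of samples.
- We prove that the dependence on $n$ is optimal, and that the zero-sum assumption cannot be dropped.

| Game | Algorithm | Error | Expected cost |
|---|---|---|---|
| $n\times n$ matrix | Extragradient [6] | $\delta$ | $\tilde O(n^2\beta)$ |
| | Fictitious play [11, 12] (Lemma 1) | $\delta$ | $\tilde O(n\beta^2/\delta^2)$ |
| | Corollary 1(a, b) | $0$ | $\min\{n\,\mathrm{poly}(\beta),e^{O(\beta)}\}$ |
| | Theorem 3 | $\delta$ | $\tilde O(n\beta^2+\mathrm{poly}(\beta))$ |
| Continuous | Particle methods [4, 14] | $\delta$ | polynomial in $1/\delta$ |
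| | Corollary 1(b) | $0$ | $e^{O(\beta)}$ |
| | Corollary 1(c), concave-convex | $\delta$ | $\mathrm{poly}(d,\beta,\log(1/\delta))$ |

**Table 1:** Cost of drawing one pair of actions. Here $\tilde O$ hides powers of $\log(n\beta/\delta)$. Our errors are in total variation. The particle methods have their own regularity assumptions and error measures.

### 1.1 Preliminaries and Definitions

A zero-sum game consists of probability spaces $(\mathcal X,p_0)$ and $(\mathcal Y,q_0)$ and a measurable payoff $f:\mathcal X\times\mathcal Y\to[0,1]$. In a matrix game, $p_0$ and $q_0$ are uniform on $n$ actions. For $\beta\ge1$, the *logit equilibrium* is the pair satisfying
$$p^*(dx)\propto e^{\beta f(x,q^*)}p_0(dx),\qquad q^*(dy)\propto e^{-\beta f(p^*,y)}q_0(dy).$$
Throughout, a signed measure in place of an argument denotes integration, and $\|\cdot\|$ is the supremum norm. We write $\mu(u)=\int u\,d\mu$, and $\mu[u]$ for the probability measure proportional to $e^u\mu$.

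It is convenient to merge the players. Let $z=(x,y)$, $\pi_0=p_0\otimes q_0$, and
$$B(z,z')=\beta\big(f(x,y')-f(x',y)\big).$$
Then, with $L=\beta$,
$$B(z,z')=-B(z',z),\qquad |B|\le L,\qquad L\ge1. \tag{1}$$
The *logit response* to a measure $m$ is $G(m)=\pi_0[B(\cdot,m)]$, and $\pi=p^*\otimes q^*$ is the solution of $\pi=G(\pi)$.

Under (1), this equation has exactly one solution. Existence follows from Schauder's theorem, applied to the densities with values in $[e^{-2L},e^{2L}]$, because $B$ is a compact operator on $L^2(\pi_0)$. Any two solutions satisfy
$$\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi)=B(\pi-\pi',\pi-\pi')=0.$$

A *response oracle* takes a nonnegative measure $m$, given as a weighted list of $k$ points, and returns a sample from $G(m)$. We charge $k+1$ for this call. Evaluating $B$, drawing a uniform variable, and each real arithmetic operation (including $\exp$ and $\log$) have unit cost. Every call to a subroutine uses fresh randomness.

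## 2 Exact Equilibrium Sampling with Poisson Minibatches

This section builds the sampler, using only (1). We first construct a distribution $\nu$ near $\pi$ that can be sampled exactly, and then remove the difference by a recursive rejection step. All proofs are in the supplementary material.

Set $b=1/(256L^2)$. Call a probability measure $m$ *close* if
$$\|B(\cdot,\pi-m)\|\le b/4.$$

**A reference distribution.** Stochastic fictitious play [11] starts from $m_0=0$, draws $z_{t+1}\sim\mu_t=G(m_t)$, and lets $m_{t+1}$ be the empirical measure of $z_1,\dots,z_{t+1}$. A standard potential argument, as in [12], gives the following bound.

**Lemma 1.** *There are martingale differences $\zeta_t$ with $|\zeta_t|\le4L$ such that*
$$\sum_{t<T}\mathrm{KL}(\mu_t\|\pi)\le2L^2(1+\log T)+\sum_{t<T}\zeta_t. \tag{2}$$
*Consequently, for some $T=O(L^8\log 2L)$, the law $m$ of a uniformly chosen point among $z_1,\dots,z_T$ is close.*

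A single run may be inaccurate. The law $m$, however, is a fixed distribution, so it is close with certainty. We sample it by starting a new run each time. The price is that $m$ has no explicit description: the energy of $\nu=G(m)$ is an average of factors $B(\cdot,y)$ that we can only sample.

**Responding exactly to the reference.** This is the situation that Poisson-minibatching addresses. Let $\lambda=4L^2$. Following [18], given $z$, let $S$ be a Poisson process with intensity $(\lambda+B(z,y))\,m(dy)$. Its density relative to the Poisson process with intensity $\lambda m$ is
$$e^{-B(z,m)}\,w_S(z),\qquad\text{where}\quad w_S(z)=\prod_{y\in S}\Big(1+\frac{B(z,y)}{\lambda}\Big). \tag{3}$$
When $z\sim\nu$, the first factor cancels the energy. The conditional law of $z$ given $S$ is therefore $\rho_S\propto w_S\pi_0$, which does not involve $m$. Alternately resampling $S$ and $z$ preserves $\nu$.

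Algorithm 1 turns this chain into an exact sampler by the regeneration method of Murdoch and Green [17]. It uses $\theta=(\lambda-L)/(\lambda+L)$. A *base batch* is a $\mathrm{Poisson}(\lambda-L)$ number of independent points from $m$.

> **Algorithm 1: Exact response to $m$**
>
> 1. Draw a base batch $S_0$, and draw $z\sim\rho_{S_0}$.
> 2. Draw $s\sim\mathrm{Poisson}(2L)$ and $U_1\sim\mathrm{Unif}[0,1]$. If $U_1\le\theta^s$, **return** $z$.
> 3. Draw a new base batch $S_0$. Draw $s$ more points from $m$, and put each such point $y$ in a new batch $S_1$ with probability $(L+B(z,y))/(2L)$.
> 4. Draw $z_1',z_2',\ldots\sim\rho_{S_0}$ and uniforms $U_2,U_3,\ldots$ until $U_i\le w_{S_1}(z_i')/(1+L/\lambda)^s$.
> 5. Set $z\leftarrow z_i'$ and go to step 2.

**Lemma 2.** *For every probability measure $m$, Algorithm 1 returns an exact sample from $G(m)$. In expectation it uses $O(L^2)$ samples from $m$ and has $O(L^2)$ further cost.*

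**Cancelling the linear feedback.** The equilibrium is $\pi=\nu[v^*]$, where $v^*=B(\cdot,\pi-m)$. This small function solves $v=B(\cdot,\nu[v]-m)$. The right side can amplify a change in $v$ by a factor of order $L$, so we precondition the equation.

**Lemma 3.** *From $O(L^5)$ independent samples of $\nu$ one can construct random kernels $H$ and $D$, each evaluable at cost $O(L^{15})$, such that always*
$$|H|\le4L^2,\qquad|D|\le1/16.$$
*Their means $\bar H$ and $\bar D$ satisfy*
$$\bar H(z,z')=B(z,z')+\mathrm{Cov}_{y\sim\nu}\big((\bar H-\bar D)(z,y),\,B(y,z')\big). \tag{4}$$

Let $\mathcal Cv$ be the signed measure $(v-\nu(v))\nu$, and define the remainder $\mathcal R(v)$ by $\nu[v]=\nu+\mathcal Cv+\mathcal R(v)$. Integrating (4) in $z'$ against $\pi-m$ gives
$$\bar H\big(\cdot,\nu-m+\mathcal Cv^*+\mathcal R(v^*)\big)=v^*+(\bar H-\bar D)(\cdot,\mathcal Cv^*).$$
Thus $v^*$ is a fixed point of
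$$\Phi(v)=g+\bar D(\cdot,\mathcal Cv)+\bar H(\cdot,\mathcal R(v)),\qquad g=\bar H(\cdot,\nu-m). \tag{5}$$
The linear term now has a small coefficient, and the large kernel $\bar H$ multiplies only a quadratic remainder.

**The recursion.** We estimate $v^*(z)$ by choosing one of the three terms of (5) at random. The first term has a small mean, but its obvious estimator has a large range. We shrink that range with a Bernoulli factory.

**Theorem 1** (Huber [13]). *Let $C>1$ and $\epsilon\in(0,1)$. Given independent coins of unknown bias $p$ with $Cp\le1-\epsilon$, one can produce a coin of bias exactly $Cp$, using at most $9.5C/\epsilon$ flips in expectation.*

Suppose that $X\in[-R,R]$ and $|\mathbf EX|\le\eta<R/2$. Two applications of Theorem 1 turn independent copies of $X$ into a variable $\mathrm{Shrink}_\eta(X)\in\{\pm2\eta\}$ with the same mean. This takes $O(R^2/\eta^2)$ copies in expectation (Section C).

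Algorithm 2 combines these parts. Its second procedure uses a Poisson minibatch of recursive calls as an acceptance test, in the manner of [2].

> **Algorithm 2: Exact equilibrium sampling.** The output is Tilt$(1)$.
>
> **Procedure $F(z)$.** Each occurrence of $F$ below is a separate call.
>
> - With probability $3/4$, **return** $\frac43\mathrm{Shrink}_{3b/8}(X)$. A copy of $X$ is $H(z,y)-H(z,y')$, with fresh $H$, $y\sim\nu$ and $y'\sim m$.
> - With probability $1/8$, draw $D$ and $y_0,y_1\sim\nu$, and **return**
> $$4\big(D(z,y_0)-D(z,y_1)\big)\big(F(y_0)-F(y_1)\big).$$
> - With probability $1/8$, draw $H$ and $t\sim\mathrm{Unif}[0,1]$. Obtain $y_0,\dots,y_3$ from four calls to Tilt$(t)$, and **return**
> $$8(1-t)\big(H(z,y_0)-H(z,y_1)\big)\big(F(y_0)-F(y_2)\big)\big(F(y_0)-F(y_3)\big).$$
>
> **Procedure Tilt$(t)$.**
>
> 1. Draw $z\sim\nu$ and $s\sim\mathrm{Poisson}(2tb)$.
> 2. Obtain $Y_1,\dots,Y_s$ from $s$ calls to $F(z)$.
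> 3. With probability $\prod_{i\le s}\frac{b+Y_i}{2b}$, **return** $z$. Otherwise go to step 1.

**Lemma 4.** *If $m$ is close and $\nu=G(m)$, then Algorithm 2 halts almost surely and its output has law $\pi$. In expectation it uses $O(L^{13})$ samples from $m$ and $\nu$, and has $O(L^{23})$ further cost.*

We supply samples of $m$ by Lemma 1 and samples of $\nu$ by Lemma 2. The cost bounds multiply, by Wald's identity, and this proves our main result.

**Theorem 2.** *For every kernel satisfying (1), there is a sampler whose output has exactly the law $\pi$ and whose expected cost is $\mathrm{poly}(L)$. It accesses the game only through evaluations of $B$ and the response oracle. The polynomial does not depend on the game or on its action spaces.*

Different implementations of the oracle give the following running times.

**Corollary 1.** *Consider a zero-sum game at inverse temperature $\beta\ge1$.*

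*(a) If it is an $n\times n$ matrix game, $p^*\otimes q^*$ can be sampled exactly in expected time $n\,\mathrm{poly}(\beta)$.*

*(b) On arbitrary action spaces, it can be sampled exactly with an expected $e^{O(\beta)}$ payoff evaluations, operations, and draws from $p_0$ and $q_0$.*

*(c) Suppose that $p_0,q_0$ are uniform on the unit ball of $\mathbb R^d$, and that $f$ is concave in $x$ and convex in $y$. Then $p^*\otimes q^*$ can be sampled to total variation error $\delta$ in expected time $\mathrm{poly}(d,\beta,\log(1/\delta))$.*

For example, take $\beta=\log n/\epsilon$ with $\epsilon$ fixed. The equilibrium strategies are then $2\epsilon$-minimax, and they depend on all $n^2$ payoffs. Part (a) plays them exactly after reading $\tilde O(n)$ payoffs on average.

**Application to games with many players.** In a zero-sum polymatrix game, player $i\le k$ has payoff $u_i(z)=\sum_{j\ne i}u_{ij}(z_i,z_j)\in[-1,1]$, and $\sum_iu_i\equiv0$. Put $B(z,z')=\beta\sum_iu_i(z_i,z'_{-i})$, so that $B(z,z)=0$. If each player independently mixes $z_i$ and $z_i'$ equally, the total expected payoff is $(B(z,z')+B(z',z))/(4\beta)$, and it must vanish. Hence (1) holds with $L=k\beta$. The fixed point of $G$ is the logit equilibrium, so Theorem 2 samples it exactly at cost $\mathrm{poly}(k\beta)$.

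## 3 Repeated Sampling in Matrix Games

Corollary 1(a) pays a factor of $n$ at every oracle call. If we allow a small failure probability, one run of fictitious play can serve as the reference, and most of this cost can be avoided.

A response can be sampled by rejection once every action's energy is known to within a constant. Bouland et al. [3] use such estimates in their quantum algorithm. Maintaining them requires reading only $\tilde O(\beta^2)$ full rows and columns, and every other step is independent of $n$ up to logarithms.

**Theorem 3.** *For an $n\times n$ zero-sum game and $\delta\in(0,1)$, let $\ell=\log(3n\beta/\delta)$. There is a preprocessing algorithm with expected time*
$$O\big(n\beta^2\ell\log(2\beta\ell)\big)+\mathrm{poly}(\beta,\ell).$$
*With probability at least $1-\delta$, it yields a sampler that produces any number of independent exact samples from $p^*\otimes q^*$, each in expected time $\mathrm{poly}(\beta,\ell)$.*

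Compared with fictitious play, the leading term depends on $1/\delta$ logarithmically rather than quadratically. Compared with extragradient methods, it is linear rather than quadratic in $n$.

## 4 Lower Bounds

The next theorem shows which features of these results are necessary. A query reads one payoff entry. Each bound is on the expected number of queries for a worst-case $n\times n$ game.

**Theorem 4.** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) An exact sampler for zero-sum games makes at least $\frac12\min\{n,e^\beta\}-1$ queries.*

*(b) Let $n\ge C$ and $C\log n\le\beta\le n^{1/10}$. Suppose that an algorithm for zero-sum games outputs $\lceil\beta^2\rceil$ rows whose joint law is within total variation $1/10$ of independent draws from $p^*$. Then it makes at least $cn\beta^2/\log^4n$ queries.*

*(c) Let $n$ be even and $\beta=2$. An algorithm that samples exactly from some logit equilibrium of every general-sum game with payoffs in $[0,1]$ makes at least $cn^{4/3}$ queries.*

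Part (a) accounts for the factors $n$ and $e^{O(\beta)}$ in Corollary 1. Part (b) shows that the leading term of Theorem 3 is optimal up to logarithms. Part (c) contrasts with Corollary 1(b), which needs $O(1)$ queries for zero-sum games at the same temperature.

## 5 Conclusion

Poisson-minibatching extends from a fixed Gibbs distribution to a pair of Gibbs distributions that define each other. As a result, the logit equilibrium of a zero-sum game can be played exactly while almost all of the game remains unread. Our polynomial has high degree: the proof of Theorem 2 gives $O(L^{23}\log2L)$ oracle calls, so the sampler is not practical as stated. The best power of $\beta$ for a single zero-error sample remains open.

## References

[1] K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.*, 2022.

[2] A. Beskos, O. Papaspiliopoulos, and G. Roberts. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 2006.

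[3] A. Bouland, Y. Getachew, Y. Jin, A. Sidford, and K. Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. *ICML*, 2023.

[4] Y. Cai, S. Mitra, X. Wang, and A. Wibisono. On the convergence of min-max Langevin dynamics and algorithm. arXiv:2412.20471.

[5] Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

[6] S. Cen, Y. Wei, and Y. Chi. Fast policy extragradient methods for competitive games with entropy regularization. *NeurIPS*, 2021.

[7] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. Preprint, 2026.

[8] M. Dereziński, Z. Liao, E. Dobriban, and M. Mahoney. Sparse sketches with small inversion bias. *COLT*, 2021.

[9] C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, and J. Bruna. A mean-field analysis of two-player zero-sum games. *NeurIPS*, 2020.

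[10] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[11] D. Fudenberg and D. Kreps. Learning mixed equilibria. *Games Econ. Behav.*, 1993.

[12] M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.

[13] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.

[14] J. Kim, K. Yamamoto, K. Oko, Z. Yang, and T. Suzuki. Symmetric mean-field Langevin dynamics for distributional minimax problems. *ICLR*, 2024.

[15] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

[16] R. McKelvey and T. Palfrey. Quantal response equilibria for normal form games. *Games Econ. Behav.*, 1995.

[17] D. Murdoch and P. Green. Exact sampling from a continuous state space. *Scand. J. Stat.*, 1998.

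[18] R. Zhang and C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*, 2019.

---

# Supplementary Material

## A The Reference Distribution and Its Response

### A.1 Proof of Lemma 1

Let $V_t=\mathrm{KL}(\pi\|\mu_t)$ and $u_t=B(\cdot,\delta_{z_{t+1}}-m_t)$. Then $\|u_t\|\le2L$ and $\mu_{t+1}=\mu_t[u_t/(t+1)]$. Hoeffding's lemma gives
$$V_{t+1}-V_t=\log\mu_t\big(e^{u_t/(t+1)}\big)-\frac{\pi(u_t)}{t+1}\le\frac{(\mu_t-\pi)(u_t)}{t+1}+\frac{2L^2}{(t+1)^2}.$$
Split the first numerator as
$$B(\mu_t-\pi,\delta_{z_{t+1}}-\mu_t)+B(\mu_t-\pi,\mu_t-\pi)+B(\mu_t-\pi,\pi-m_t).$$
The first term is a martingale difference $\zeta_t$ with $|\zeta_t|\le4L$. The second vanishes by skew-symmetry. The third equals $-\mathrm{KL}(\mu_t\|\pi)-V_t$, because $B(\cdot,\pi-m_t)$ differs from $\log(d\pi/d\mu_t)$ by a constant. Therefore
$$(t+1)V_{t+1}\le tV_t+\zeta_t-\mathrm{KL}(\mu_t\|\pi)+\frac{2L^2}{t+1}.$$
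Summing over $t$ proves (2).

The law of a uniformly chosen point is $m=\frac1T\sum_{t<T}\mathbf E\mu_t$. Taking expectations in (2), then using convexity and Pinsker's inequality, we get
$$\|B(\cdot,\pi-m)\|\le L\sqrt{2\,\mathrm{KL}(m\|\pi)}\le2L^2\sqrt{(1+\log T)/T}.$$
This is at most $b/4$ for some $T=O(L^8\log2L)$. ∎

### A.2 Proof of Lemma 2

We first identify the output law, and then bound the cost.

Let $P$ be the transition kernel defined by steps 2–5 with the return instruction removed. The union $S=S_0\cup S_1$ is a Poisson process with intensity $(\lambda+B(z,y))m(dy)$. Since $|S_1|\le s$, the acceptance ratio in step 4 lies in $[\theta^s,1]$. That step is therefore a rejection sampler for $\rho_S$. By (3), $\nu P=\nu$.

The event $U_1\le\theta^s$ has probability
$$a=\mathbf E\theta^s=\exp\Big(-\frac{4L^2}{\lambda+L}\Big)\ge\frac1e.$$
On this event $P$ accepts its first proposal. That proposal has law $\nu_0=\mathbf E\rho_{S_0}$, whatever the value of $z$. So $P(z,\cdot)=a\nu_0+P_1(z,\cdot)$, where $P_1$ describes the complementary event and has mass $1-a$. Iterating $\nu=a\nu_0+\nu P_1$ gives
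$$\nu=a\sum_{k\ge0}\nu_0P_1^k.$$
The $k$th term is the contribution of runs of Algorithm 1 that return after exactly $k$ updates. Hence the output has law $\nu$.

To sample $\rho_{S_0}$, call the oracle on $\lambda^{-1}\sum_{y\in S_0}\delta_y$. Accept its answer $z$ with probability $\prod_{y\in S_0}(1+t_y)e^{-t_y}$, where $t_y=B(z,y)/\lambda$. Since $|t_y|\le1/4$, this probability lies between $\exp(-|S_0|L^2/\lambda^2)$ and $1$.

A complete transition uses $\lambda+L$ samples from $m$ on average. Its further expected cost is at most a constant times
$$\mathbf E\Big[(1+|S_0|+s)\,e^{|S_0|L^2/\lambda^2}\,\theta^{-s}\Big]=O(L^2). \tag{6}$$
Here we used $\mathbf Ec^X=e^{r(c-1)}$ and $\mathbf EXc^X=rc\,e^{r(c-1)}$ for $X\sim\mathrm{Poisson}(r)$. The same bounds cover step 1, and step 2 is visited $1/a\le e$ times on average. ∎

## B The Preconditioner

### B.1 Proof of Lemma 3

We invert a sampled version of the linearized equation, and express its bias by leaving out one sample. Leave-one-out arguments are a standard tool for the bias of random inverses [8]. Here skew-symmetry makes all the bounds hold for every sample.

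Let $N=\lceil864L^5\rceil$. For $i\le N$, let $\xi_i=(\delta_{y_i}-\delta_{y_i'})/2$, with all points drawn independently from $\nu$. For bounded functions $u,u'$,
$$|\xi_i(u)|\le\|u\|,\qquad2\,\mathbf E[\xi_i(u)\xi_i(u')]=\mathrm{Cov}_\nu(u,u'). \tag{7}$$

For $J\in\{N-1,N\}$, define a matrix, a row vector and a column vector, all indexed by $1,\dots,J$:
$$M_{ij}=\tfrac2NB(\xi_i,\xi_j),\qquad r(z)_i=B(z,\xi_i),\qquad c(z')_j=B(\xi_j,z').$$
Since $M$ is skew-symmetric, $\|(I-M)x\|_2\ge\|x\|_2$ for all $x$. Thus the kernel
$$K_J(z,z')=B(z,z')+\tfrac2N\,r(z)(I-M)^{-1}c(z')$$
is well defined and satisfies $|K_J|\le L+2L^2\le3L^2$. It can be evaluated at cost $O(N^3)$.

The row vector $(K_J(z,\xi_j))_j$ equals $r+r(I-M)^{-1}M=r(I-M)^{-1}$. It follows that
$$K_J(z,\cdot)=B(z,\cdot)+\tfrac2N\sum_{j\le J}K_J(z,\xi_j)B(\xi_j,\cdot). \tag{8}$$

Let $W=K_N-K_{N-1}$. We claim that
$$W(z,\cdot)=\tfrac2NK_N(z,\xi_N)\,K_{N-1}(\xi_N,\cdot). \tag{9}$$
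To see this, define $\mathcal Th=\frac2N\sum_{j<N}\xi_j(h)B(\xi_j,\cdot)$. By (8), applying $I-\mathcal T$ to either side of (9) gives $\frac2NK_N(z,\xi_N)B(\xi_N,\cdot)$. The difference $h$ of the two sides therefore satisfies $h=\mathcal Th$. The row vector $x=(\xi_j(h))_{j<N}$ then satisfies $x=xM$, with $M$ the matrix for $J=N-1$. Hence $x=0$, and so $h=\mathcal Th=0$. This proves (9), and in particular $|W|\le18L^4/N$.

Now define
$$D(z,z')=W(z,z')-2W(z,\xi_N)B(\xi_N,z'),\qquad H=K_{N-1}+D.$$
Then $|D|\le(1+2L)\,18L^4/N\le1/16$, and $|H|\le4L^2$.

By (8) and exchangeability,
$$\mathbf EK_N(z,z')=B(z,z')+2\,\mathbf E[K_N(z,\xi_N)B(\xi_N,z')].$$
Subtracting $2\,\mathbf E[W(z,\xi_N)B(\xi_N,z')]$ from both sides yields
$$\bar H(z,z')=B(z,z')+2\,\mathbf E[K_{N-1}(z,\xi_N)B(\xi_N,z')].$$
The kernel $K_{N-1}$ is independent of $\xi_N$ and has mean $\bar H-\bar D$. So (7) gives (4). ∎

## C The Recursion

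### C.1 Construction of Shrink

Let $\bar x=\mathbf EX$. One copy of $X$ gives a coin of bias $(R-\bar x)/(2R)$. Apply Theorem 1 with $C=2R/(R+2\eta)$ and $\epsilon=\eta/(R+2\eta)$, and complement the result. This gives a coin of bias $(\bar x+2\eta)/(R+2\eta)$.

Apply Theorem 1 to that coin with $C=(R+2\eta)/(4\eta)$ and $\epsilon=1/4$. The new bias is $(\bar x+2\eta)/(4\eta)$. Return $2\eta$ on heads and $-2\eta$ on tails. The output has mean $\bar x$, and each of the two stages uses $O(R/\eta)$ flips on average.

### C.2 Proof of Lemma 4

We show that $\Phi$ is a contraction, that the recursion halts, and that the mean of $F$ is a fixed point of $\Phi$.

**Contraction.** For bounded $u,w,v$, differentiation gives
$$\frac d{dt}\nu[tv](u)=\mathrm{Cov}_{\nu[tv]}(u,v),\qquad\frac d{dt}\mathrm{Cov}_{\nu[tv]}(u,w)=\nu[tv](\tilde u\tilde w\tilde v), \tag{10}$$
where a tilde denotes centering under $\nu[tv]$.

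Take $u=\bar H(z,\cdot)$ and $\|v\|\le b$. The derivative of $\bar H(z,\mathcal R(v))$ in direction $w$ is $\mathrm{Cov}_{\nu[v]}(u,w)-\mathrm{Cov}_\nu(u,w)$. By (10), its magnitude is at most $8\cdot4L^2b\|w\|=\|w\|/8$. Also $\|\bar D(\cdot,\mathcal Cw)\|\le\|w\|/16$.

So $\Phi$ is $\frac14$-Lipschitz on the ball $\|v\|\le b$. Since $m$ is close, $v^*$ lies in this ball, and it is the only fixed point there. Moreover,
$$\|g\|=\|\Phi(0)\|\le\tfrac54\|v^*\|\le5b/16<3b/8. \tag{11}$$
The call to Shrink is therefore valid, with $R=8L^2$.

**Range.** Every completed call to $F$ returns a value in $[-b,b]$. This follows by induction on the depth of its recursion, because the three branches are bounded by
$$\tfrac43\cdot\tfrac{3b}4=b,\qquad4\cdot\tfrac18\cdot2b=b,\qquad8\cdot8L^2\cdot4b^2=b.$$
In particular, the acceptance probabilities in Tilt are valid.

**Termination and cost.** Tilt always accepts when $s=0$. Draw its Poisson counts in advance, up to the first zero. On average there are at most $e^{2b}$ counts, and their sum has mean at most $2be^{2b}$. That sum bounds the number of calls that Tilt makes directly to $F$.

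For each potential call to $F$, draw in advance its branch, its value of $t$, and these counts. They are independent across calls and do not depend on the argument $z$. The tree of actual calls is thus contained in a Galton–Watson tree with mean offspring at most
$$\tfrac18\cdot2+\tfrac18\big(4+8be^{2b}\big)\le\tfrac78.$$
This tree is almost surely finite and has expected size at most $8$.

Apart from its recursive calls, a call to $F$ uses $O(L^8)$ kernel draws in expectation, since $R/\eta=O(L^4)$. Lemma 3 and Wald's identity give the stated costs.

**Correctness.** Let $v(z)=\mathbf EF(z)$, so that $\|v\|\le b$. Given its proposal $z$, one trial of Tilt$(t)$ accepts with probability
$$\mathbf E\Big(\frac{b+v(z)}{2b}\Big)^s=e^{t(v(z)-b)}.$$
Hence Tilt$(t)$ has law $\nu[tv]$.

We now compute the contribution of each branch to $v(z)$. The first contributes $g(z)$. The second contributes $\mathrm{Cov}_\nu(\bar D(z,\cdot),v)=\bar D(z,\mathcal Cv)$. In the third, the four calls to $F$ are independent given $y_0,\dots,y_3$. With $u=\bar H(z,\cdot)$, it therefore contributes
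$$\int_0^1(1-t)\,\nu[tv](\tilde u\tilde v^2)\,dt=\bar H(z,\mathcal R(v)),$$
by (10) and Taylor's formula.

Thus $v=\Phi(v)$, and so $v=v^*$. The output of Tilt$(1)$ has law $\nu[v^*]=\pi$. ∎

## D Implementing the Responses

### D.1 Proof of Corollary 1

(a) The response $G(m)$ is a product of two distributions on $n$ points. For a list of length $k$, both can be computed in time $O(n(k+1))$.

(b) If $m$ has mass $r$, rejection sampling from $\pi_0$ produces a sample of $G(m)$ in at most $e^{2Lr}$ expected trials. In fictitious play, $r\le1$. In Algorithm 1, $r=|S_0|/\lambda$, and inserting the factor $e^{2L|S_0|/\lambda}$ in (6) changes that bound to $e^{O(L)}$. There are no other oracle calls.

(c) Each response is a product of log-concave densities. A density proportional to $e^u$ on the unit ball, with $u$ concave and bounded, can be sampled to total variation error $\delta'$ in time $\mathrm{poly}(d,\|u\|,\log(1/\delta'))$, given evaluations of $u$ [15]. Use this method as the oracle.

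The cost bounds for the samplers of $m$ and $\nu$ still hold, because they use only pointwise lower bounds on acceptance probabilities. A further polynomial factor in $|S_0|$ leaves (6) polynomial. By coupling with the exact oracle, the output laws of these two samplers change by at most $\mathrm{poly}(L)\delta'$. So does the mean of $X$ in Algorithm 2.

For $\delta'=\delta/\mathrm{poly}(L)$, that mean stays in $[-3b/8,3b/8]$, by the slack in (11). The range and termination arguments of Section C.2 then apply unchanged. Finally, the coupled runs of the whole sampler differ with probability at most $\delta'$ times the expected number of oracle calls in the exact run. This is at most $\delta$. ∎

### D.2 Proof of Theorem 3

We first analyze fictitious play with exact responses, and then implement those responses.

**The empirical measure is close.** Write
$$B(z,m_T-\pi)=\frac1T\sum_{t<T}B(z,\delta_{z_{t+1}}-\mu_t)+\frac1T\sum_{t<T}B(z,\mu_t-\pi).$$
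Apply Azuma's inequality to the first sum for each of the $n^2$ values of $z$, and also to $\sum_t\zeta_t$ in (2). Bound the second sum using (2) and the inequalities of Pinsker and Jensen. With probability at least $1-\delta/2$,
$$\|B(\cdot,m_T-\pi)\|=O\Big(\beta\sqrt{\ell/T}+\beta\sqrt{\beta\sqrt{\ell/T}+\beta^2(1+\log T)/T}\Big).$$
For some $T=O(\beta^{14}\ell)$, this makes $m_T$ close.

**Estimating the energies.** We describe the row player; the column player is symmetric. Its energy at time $t\ge1$ is $u_t(x)=\frac\beta t\sum_{s\le t}f(x,y_s)$, and $u_0=0$. Set
$$\kappa=2\beta^2\log(8nT/\delta),\qquad t_0=0,\qquad t_{j+1}=t_j+\max\{1,\lfloor t_j/\kappa\rfloor\}.$$
Let $\hat u_0=0$. At time $t_j$, choose $s_j$ uniformly from $(t_{j-1},t_j]$, read the column $y_{s_j}$, and form
$$\hat u_j(x)=\frac\beta{t_j}\sum_{i\le j}(t_i-t_{i-1})f(x,y_{s_i}).$$
Build an alias table for the distribution proportional to $e^{\hat u_j}$. Each update takes time $O(n)$, and there are $O(\kappa\log T)$ updates.

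Given the trajectory of the exact process, the $s_i$ are independent and $\mathbf E\hat u_j=u_{t_j}$. Blocks of length one contribute no error, and the other blocks have length at most $t_j/\kappa$. The squared ranges of the random terms therefore sum to at most $\beta^2/\kappa$. Hoeffding's inequality gives
$$\mathbf P\big(|\hat u_j(x)-u_{t_j}(x)|>\tfrac12\big)\le2e^{-\kappa/(2\beta^2)}=\frac{\delta}{4nT}.$$
For $t_j\le t<t_{j+1}$, we also have $\|u_t-u_{t_j}\|\le\beta/\kappa\le\frac12$. So with probability at least $1-\delta/2$, both players' current estimates are within $1$ of their energies at all times $t\le T$.

**Sampling.** Propose $x$ from the alias table, and compute $u_t(x)$ with $t$ queries. Accept with probability $e^{u_t(x)-\hat u_j(x)-1}$, clipped to $[e^{-2},1]$. This takes expected time $O(T)$, and it is exact whenever the estimate is within $1$.

The implemented process can thus be coupled with the exact one until an estimate fails. With probability at least $1-\delta$, the measure $m=m_T$ is close and the final tables give an exact sampler for $\nu=G(m)$. Lemma 4 then supplies the equilibrium samples. The preprocessing takes expected time $O(n\kappa\log T+T^2)$. ∎

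## E Proof of Theorem 4

Parts (a) and (c) use the following observation. If two games differ only on a set of entries, then runs with the same random bits agree until that set is queried. The probability of querying it is therefore at least the total variation distance between the two output laws.

### E.1 Part (a)

In the game $f\equiv0$, the strategy $p^*$ is uniform. Replacing row $x$ by ones raises $p^*(x)$ to $e^\beta/(e^\beta+n-1)$. Summing the observation over all rows shows that the expected number of queries on the zero game is at least
$$\frac{ne^\beta}{e^\beta+n-1}-1\ge\tfrac12\min\{n,e^\beta\}-1.\qquad∎$$

### E.2 Part (b)

We hide a set of slightly better rows, show that the equilibrium spreads over many of them, and bound the cost of finding them.

**The game.** Set
$$\Delta=\frac{20\log n}\beta,\qquad\rho=\frac{200\log n}{n\Delta^2},\qquad k=\lfloor10^{-5}\Delta^{-2}\rfloor.$$
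For large $C$, we have $\Delta\le1/4$, $\rho\le1/40$ and $1\le k\le\beta^2$. Put each row in a set $A$ independently with probability $\rho$. Given $A$, the entries are independent Bernoulli variables, with mean $\frac12+\Delta$ in the rows of $A$ and mean $\frac12$ elsewhere. Let $e_{xy}$ be an entry minus its mean.

By Chernoff, Hoeffding and union bounds, the following hold with probability $1-o(1)$.

1. We have $|A|\ge\rho n/2$, and the uniform strategy on $A$ earns at least $\frac12+0.9\Delta$ against every column.
2. For every tuple $x_1,\dots,x_j$ with $j\le4$, the average of $\prod_ie_{x_iy}$ over $y$ is within $\tau=O(\sqrt{\log n/n})$ of its expectation given $A$.

Note that $\tau=o(\Delta^4)$, because $\beta\le n^{1/10}$.

**The equilibrium is spread over $A$.** Assume these two events. A logit response is within $\log n/\beta$ of a best response, so $p^*$ is $(2\log n/\beta)$-minimax. Put $X_y=\sum_xp^*(x)e_{xy}$. The first event gives
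$$\Delta\,p^*(A)+X_y\ge0.8\Delta\quad\text{for every }y.$$
Let $y$ be uniform, and put $\sigma^2=\sum_xp^*(x)^2$. The second event gives
$$|\mathbf EX|\le\tau,\qquad\mathbf EX^2\ge\tfrac3{16}\sigma^2-\tau,\qquad\mathbf EX^4\le3\sigma^4+\tau.$$
Hence $p^*(A)\ge0.7$. Also $X\ge-0.2\Delta$, so $\mathbf E|X|\le\Delta$.

If $\sigma\ge\Delta$, then $\mathbf EX^2\ge\sigma^2/8$ and $\mathbf EX^4\le4\sigma^4$. Hölder's inequality $(\mathbf EX^2)^3\le(\mathbf E|X|)^2\,\mathbf EX^4$ then gives $\sigma^2\le2048\Delta^2$. This bound also holds if $\sigma<\Delta$.

Among $k$ independent draws from $p^*$, count the draws outside $A$ and the colliding pairs. The expected total is at most $0.3k+k^2\sigma^2/2\le0.32k$. By Markov's inequality, with probability at least $1/2$ the draws include at least $k/3$ distinct rows of $A$. So the set $O$ of the algorithm's first $k$ outputs satisfies
$$\mathbf E|O\cap A|\ge(1-o(1))\big(\tfrac12-\tfrac1{10}\big)\tfrac k3\ge\tfrac k{10}.$$

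**Finding these rows is expensive.** Let $Q$ be the expected number of queries on the random game, and let $N_x$ count the queries to row $x$. Let $\mathbf P_x^1$ and $\mathbf P_x^0$ be the laws of the run conditioned on $x\in A$ and on $x\notin A$. The chain rule for relative entropy gives $\mathrm{KL}(\mathbf P_x^0\|\mathbf P_x^1)\le4\Delta^2\,\mathbf E_x^0N_x$. By Pinsker's inequality,
$$\mathbf P_x^1(x\in O)\le\mathbf P_x^0(x\in O)+\Delta\sqrt{2\,\mathbf E_x^0N_x}.$$
Multiply by $\rho$ and sum over $x$. Using $\mathbf P_x^0\le2\mathbf P$ and Cauchy–Schwarz, we obtain
$$\frac k{10}\le2\rho k+2\rho\Delta\sqrt{nQ}.$$
Therefore $Q\ge k^2/(1600\rho^2\Delta^2n)=\Omega(n\beta^2/\log^4n)$. ∎

### E.3 Part (c)

Give half of each player's actions the sign $+1$ and the other half the sign $-1$. Both players receive $1$ when their signs agree, and $0$ otherwise. Let $a$ and $a'$ be their mean signs. At $\beta=2$, a logit equilibrium satisfies $a=\tanh a'$ and $a'=\tanh a$. Hence $a=0$.

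Choose a positive row $x$ and a negative column $y$, and raise the row player's payoff at $(x,y)$ to $1$. Every logit equilibrium $(p,q)$ of the new game satisfies $a'=\tanh a$ and $a=\tanh(a'+h)$, where
$$h=\tfrac12\log\Big(1+\tfrac2n\big(e^{2q(y)}-1\big)\Big).$$
Since $q(y)\ge e^{-2}/n$, we have $h=\Omega(n^{-2})$.

The two equations give $\operatorname{artanh}a-\tanh a=h$. The left side is odd and increasing in $a$, and it is at most $a^3$ on $[0,\frac12]$. Thus $a\ge\min\{\frac12,h^{1/3}\}=\Omega(n^{-2/3})$.

The probability that the sampler outputs a positive row therefore changes by $\Omega(n^{-2/3})$. On the original game, it must query $(x,y)$ with at least that probability. There are $n^2/4$ such entries, so it makes $\Omega(n^{4/3})$ queries in expectation. ∎
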